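# Detecting large $C^{k,\alpha}$ pieces of measurable functions via restrictions to lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a measurable real function on a subset of the unit ball of $\mathbb R^N$, where $N\ge2$, and let $k\ge0$, $0<\alpha\le1$. On each line take a function of $C^{k,\alpha}$ norm at most $1$ which coincides with $f$ on a set of the greatest possible length. We prove that, for $0<\varepsilon\le1/2$, a single function on $\mathbb R^N$ of norm at most $\varepsilon^{-C(N,k,\alpha)}$ does as well on all lines at once, up to a mean shortfall $\varepsilon$. If only the $C^{k,\alpha}$ seminorm is bounded by $1$ on the lines, as in the case of $\tilde\ell$-stability, then mean agreement $\delta\le1/2$ gives agreement with a function of seminorm at most $\delta^{-C}$ on a set of measure $c\delta^{N+1}$. The exponent $N+1$ is best possible.

*Keywords:* $C^{1,1}$ function, $\tilde\ell$-stability, Lusin property, Whitney extension, line test

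*MSC 2020:* 26B05, 26B35, 28A75, 44A12

## 1. Introduction

Let $f^\ell(x;h)$ denote the lower Dini directional derivative. Bednařík and Pastor [3] proved that $f$ is $C^{1,1}$ near a point if it is $\tilde\ell$-stable there, that is, if
$$|f^\ell(z;z-y)-f^\ell(y;z-y)|\le L|z-y|^2 \tag{1.1}$$
for all nearby $y,z$. Their proof shows that on a line (1.1) amounts to having an $L$-Lipschitz derivative. So $C^{1,1}$ regularity can be verified line by line, with no continuity assumed.

We ask what remains of this principle when $f$ coincides with a smooth function only on a part of a typical line, say on one percent of it. These parts may be arbitrary measurable sets, and the functions on different lines may be unrelated.

Throughout, $N\ge2$ and $k\ge0$ are integers, $0<\alpha\le1$ and $s=k+\alpha$. The letters $C,c$ denote positive constants depending only on $N,k,\alpha$. We write $B(x,r)$ for closed balls, $B=B(0,1)$, $|F|_d$ for the $d$-dimensional Hausdorff measure, and $|F|=|F|_N$. The space of polynomials of degree at most $k$ on $\mathbb R^N$ is $\mathcal P$. The set $\Omega\subset B$ and the function $f\colon\Omega\to\mathbb R$ are always measurable.

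Let $\sigma$ be the rotation invariant probability on the $d$-dimensional linear subspaces $W$. Translating $W$ according to the Lebesgue measure of $W^\perp$, we obtain an invariant measure $\mu_d$ on affine $d$-planes. It satisfies
$$\int\!\!\int_V\Phi(x,V)\,dx\,d\mu_d(V)=\int_{\mathbb R^N}\int\Phi(x,x+W)\,d\sigma(W)\,dx. \tag{1.2}$$
Lines are denoted by $\lambda$. In particular, $\int|F\cap\lambda|_1\,d\mu_1=|F|$.

**Definition 1.1.** For a $C^k$ function $g$ on an affine subspace $V$ put
$$[g]=\sup_{x\ne y}\frac{|D^kg(x)-D^kg(y)|}{|x-y|^\alpha},\qquad \|g\|=\max\Big\{[g],\ \max_{j\le k}\sup_V|D^jg|\Big\},$$
where derivatives are measured in the operator norm.

**Definition 1.2.** The *agreement* of $f$ on a $d$-plane $V$ at the level $L>0$ is
$$a_L(f,V)=\sup\big\{|\{x\in\Omega\cap V: f(x)=g(x)\}|_d:\ g\in C^k(V),\ \|g\|\le L\big\}.$$
With $[g]\le L$ in place of $\|g\|\le L$ we obtain $\dot a_L(f,V)$. For $V=\mathbb R^N$ we write $a_L(f)$ and $\dot a_L(f)$.

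Restriction to lines gives $a_L(f)\le\int a_L(f,\lambda)\,d\mu_1$. Our aim is the converse: for $0<\varepsilon\le1/2$,
$$\int a_L(f,\lambda)\,d\mu_1(\lambda)\le a_{L\varepsilon^{-C}}(f)+\varepsilon. \tag{1.3}$$
Theorem 4.1 gives more, namely one global function which does nearly as well as the best fit on most individual lines. For seminorms, Theorem 4.2 gives
$$\frac1{N+1}\int \dot a_L(f,\lambda)^{N+1}\,d\mu_1(\lambda)\le \dot a_{L\varepsilon^{-C}}(f)+\varepsilon. \tag{1.4}$$
Both the exponent $N+1$ and the factor $1/(N+1)$ are optimal. The case $k=\alpha=1$ of (1.4) answers our question for condition (1.1).

The theorems of Boman [4] and Journé [10], like that of [3], require smoothness along the whole of each test curve. On sets of positive measure there are qualitative results: the theorems of Stepanov and Whitney [6, 3.1.4 and 3.1.16], the higher order Lusin theorem of Liu and Tai [12], and de la Llave's version of Journé's lemma [13]. The norm of the smooth function they produce depends on $f$ and on the sets involved. The line tests for Lipschitz functions on grids of Jha and Raskhodnikova [8] lose a factor in the size of the disagreement set, so they concern agreement close to full. For small agreement we know of no earlier bound independent of $f$, even for Lipschitz functions in the plane.

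The model for (1.3) is the low-degree test over finite fields of Raz and Safra [14] and Arora and Sudan [1]; see [7, Theorem 1.5] for a recent form, and [2] for tests of real polynomials. A polynomial is determined by a small part of its graph. Smooth functions, on the other hand, can separate and merge again at every scale, and this is the main difficulty below. From [14] we borrow the idea of raising the dimension one step at a time. The use of a packing estimate for bad cubes to extract a large regular piece goes back to Jones [9].

We will use three known results.

**Lemma 1.1** (Remez inequality, [5]). *If $K\subset\mathbb R^d$ is a convex body, $F\subset K$ has positive measure and $p$ is a polynomial of degree at most $m$, then $\sup_K|p|\le(4d|K|_d/|F|_d)^m\sup_F|p|$.*

Put $\kappa=1/(k+1)$. It follows that for a convex body $K\subset\mathbb R^N$, $0\ne P\in\mathcal P$ and $t>0$,
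$$|\{y\in K:|P(y)|\le t\sup\nolimits_K|P|\}|\le Ct^\kappa|K|. \tag{1.5}$$
We also use freely that dilating a ball or a cube by a factor $t\ge1$ increases $\sup|P|$ at most $Ct^k$ times.

**Lemma 1.2** ([12, Theorem 1]; Lusin's theorem if $k=0$). *Let $f$ be measurable on $F\subset\mathbb R^N$. Suppose that for almost every $x\in F$ there is $P\in\mathcal P$ with $P(x)=f(x)$ and $\operatorname{ap\,lim}_{y\to x}|f(y)-P(y)|/|y-x|^k=0$. Then $f$ coincides with a function in $C^k(\mathbb R^N)$ outside a subset of $F$ of arbitrarily small measure.*

**Lemma 1.3** (Whitney's extension theorem, [17, Ch. VI, Theorem 4]). *Let $F\subset\mathbb R^N$ and let $P_x\in\mathcal P$, $x\in F$, satisfy*
$$|\partial^\beta P_x(x)|\le\Lambda,\qquad|\partial^\beta(P_x-P_y)(x)|\le\Lambda|x-y|^{s-|\beta|}\qquad(x,y\in F,\ |\beta|\le k).$$
*Then there is $G$ on $\mathbb R^N$ with $\|G\|\le C\Lambda$ and $G(x)=P_x(x)$ on $F$.*

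The set $F$ need not be closed, since such data extend to its closure.

## 2. Differentiability properties of functions with smooth pieces on planes

We begin with two elementary estimates. The first holds for $1\le d\le N$. In the rest of the section, $1\le d<N$.

**Lemma 2.1.** *Let $V$ be a $d$-plane, $[g]\le1$ on $V$, and $0<\theta\le1$. If $|g|\le r^s$ on a set $F\subset V\cap B(x,r)$ with $|F|_d\ge\theta r^d$, then*
$$|g(y)|\le C\theta^{-k}(r+|y-x|)^s\qquad(y\in V).$$

*Proof.* Let $p$ be the Taylor polynomial of order $k$ of $g$ at a point $z\in F$. Then $|g(y)-p(y)|\le|y-z|^s$, so $|p|\le Cr^s$ on $F$. Lemma 1.1, applied in $V\cap B(z,2r)$, yields $|p(y)|\le C\theta^{-k}r^s(1+|y-z|/r)^k$ on $V$. □

Polar coordinates give
$$\int\!\!\int_{x+W}\phi(y)\,dy\,d\sigma(W)=c_d\int_{\mathbb R^N}\phi(y)|y-x|^{d-N}dy,\qquad c_1=\frac2{N|B|}. \tag{2.1}$$
Consequently, for every Borel set $Z$,
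$$\int|Z\cap(x+W)|_d\,d\sigma(W)\le C|Z|^{d/N}. \tag{2.2}$$
The next lemma is a form of the classical smoothing property of the $d$-plane transform.

**Lemma 2.2.** *Let a cube $Q$ be divided into $b^N$ congruent subcubes. If $|\phi|\le2$, $\phi=0$ outside $Q$, and $\phi$ has integral zero over each subcube, then*
$$\int\Big|\int_V\phi\Big|\,d\mu_d(V)\le Cb^{-1/4}|Q|.$$

*Proof.* By scaling, assume that $Q$ has side $1$. By (1.2) and (2.1),
$$\int\Big(\int_V\phi\Big)^2d\mu_d=c_d\int\phi(x)\int\phi(y)|y-x|^{d-N}dy\,dx.$$
Fix $x\in Q$. The subcubes within distance $b^{-1/2}$ of $x$ contribute at most $Cb^{-d/2}$ to the inner integral. On any other subcube, the oscillation of the kernel is at most $Cb^{-1/2}$ times its minimum. Since $\phi$ has mean zero there, these subcubes contribute at most $Cb^{-1/2}$ in total. Now apply the Cauchy–Schwarz inequality on the set of planes meeting $Q$. □

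Changing $f$ on a null set affects its agreement only on a null set of planes. We therefore assume that $\Omega$ and $f$ are Borel.

**Definition 2.1.** A *table* consists of a Borel set $\mathcal V$ of $d$-planes meeting $B$ and of functions $g_V$ on the planes $V\in\mathcal V$, with $[g_V]\le1$ and with $g_V(x)$ Borel in $(x,V)$. We put
$$A=\{(x,V):V\in\mathcal V,\ x\in\Omega\cap V,\ g_V(x)=f(x)\},\qquad A_V=\{x:(x,V)\in A\},$$
$$w(x)=\sigma\{W:(x,x+W)\in A\}.$$

By (1.2), for every Borel set $F$,
$$\int_Fw=\int_{\mathcal V}|A_V\cap F|_d\,d\mu_d. \tag{2.3}$$

The suprema in Definition 1.2 are attained. Indeed, $|\{f=g\}|_d$ is upper semicontinuous under locally uniform convergence of $g$, and the Arzelà–Ascoli theorem applies to a maximizing sequence (for $\dot a_L>0$ use Lemma 2.1).

If the planes are identified with $\mathbb R^d$ by a Borel family of isometries, then $|\{f=g\}|_d$ is a Borel function of $(V,g)$. Hence the agreements are universally measurable in $V$. By the Jankov–von Neumann theorem [11, 18.1], maximizers for $a_1$, or for $\dot a_1$, can be chosen to form a table on almost all planes meeting $B$.

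We first show that the functions of any table have a common Taylor polynomial at almost every point. The interpolation argument follows the idea of Journé [10].

**Lemma 2.3.** *There is a Borel map $x\mapsto P_x\in\mathcal P$ such that almost every $(x,V)\in A$, with respect to the measure in (1.2), satisfies*
$$|g_V(y)-P_x(y)|\le|y-x|^s\qquad(y\in V). \tag{2.4}$$

*Proof.* Let $F\subset\{w>0\}$ be a Borel set of positive measure. Since $\int_Fw^N>0$, Fubini's theorem gives subspaces $W_1,\dots,W_N$ for which
$$F_0=\{x\in F:(x,x+W_i)\in A\text{ for all }i\}$$
has positive measure. We may also require that there be a basis of unit vectors $e_i\in W_i$, because this holds for almost all tuples. Use coordinates with respect to this basis. On each line parallel to an axis, $f|_{F_0}$ extends to a function of seminorm at most $1$.

Take a density point of $F_0$ at which $f$ is approximately continuous, and move it to the origin. For small $r=2^{-n}$, choose $y$ uniformly in $[-r,r]^N$. Independently, choose nodes $t_{ij}$ uniformly in
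$$\Big[\frac{2j}{2k+1}r,\ \frac{2j+1}{2k+1}r\Big]\qquad(1\le i\le N,\ 0\le j\le k).$$
The grid $\prod_i\{y_i,t_{i0},\dots,t_{ik}\}$ lies in $F_0$ with probability $1-o(1)$ as $r\to0$. Fix nodes for which this holds for a proportion $1-o(1)$ of the points $y$.

Let $\Pi_i$ be Lagrange interpolation in the $i$th variable at these nodes, and put $q_r=\Pi_1\cdots\Pi_Nf$. The nodes are $cr$-separated, $\Pi_i$ reproduces polynomials of degree at most $k$, and
$$f-q_r=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)f.$$
Hence $|f(y)-q_r(y)|\le Cr^s$ for all the points $y$ above.

By Lemma 1.1, the coefficients of $y^\beta$ in $q_r$ and $q_{r/2}$ differ by $O(r^{s-|\beta|})$. So the coefficients with $|\beta|\le k$ converge, with error $O(r^{s-|\beta|})$, to those of some $P\in\mathcal P$. The other coefficients are $O(r^{s-|\beta|}\log(1/r))$. Thus $|q_r-P|=o(r^k)$ on $[-r,r]^N$, and the hypothesis of Lemma 1.2 holds on $F_0$.

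By exhaustion, $\{w>0\}$ is, up to a null set, a countable disjoint union of Borel sets $F_i$ on which $f$ equals a function $\Phi_i\in C^k(\mathbb R^N)$. For $x\in F_i$ let $P_x$ be the Taylor polynomial of $\Phi_i$ at $x$, and put $P_x=0$ elsewhere.

For almost every $(x,V)\in A$, the point $x$ lies in some $F_i$ and is a density point of $A_V\cap F_i$ in $V$. The $C^k$ function $g_V-\Phi_i|_V$ vanishes on this set, so its Taylor polynomial at $x$ is zero. This gives (2.4). □

From now on we delete from $A$ the pairs violating (2.4). This changes $w$ and $|A_V|_d$ only on null sets, and it ensures that $P_x(x)=f(x)$ whenever $w(x)>0$.

**Lemma 2.4.** *For $0<\eta\le1/2$ there are $\gamma=\eta^C$ and a Borel set $E\subset\{w\ge\eta\}$ with $\int_{\Omega\setminus E}w\le C\eta$ such that the following hold for all $x\in E$ and $0<r\le1$.*

(i) *The set $Y(x,r)=\{y\in\Omega\cap B(x,r):w(y)\ge\eta,\ |f(y)-P_x(y)|\le r^s\}$ has measure at least $\gamma r^N$.*

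(ii) *There is a set $\mathcal V(x,r)\subset\mathcal V$ of planes meeting $B(x,r)$, with $\mu_d(\mathcal V(x,r))\ge\gamma r^{N-d}$, such that*
$$|g_V(y)-P_x(y)|\le\gamma^{-1}(r+|y-x|)^s\qquad(V\in\mathcal V(x,r),\ y\in V).$$

*Proof.* Put $A'_V=A_V\cap\{w\ge\eta\}$. Call $(x,V)$ *thin* if $x\in A'_V$ and $|A'_V\cap B(x,r)|_d<\eta r^d$ for some $r\le1$. By the Besicovitch covering theorem, the thin points of each $V$ have $d$-measure at most $C\eta$. Thus $v(x)=\sigma\{W:(x,x+W)\text{ is thin}\}$ satisfies $\int v\le C\eta$. Let $E=\{w-v\ge\eta\}$. Outside $E$ we have $w\le v+\eta$, which gives the bound for the integral.

Let $x\in E$ and $Y=Y(x,r)$. If $(x,V)\in A$ is not thin, then $|Y\cap V|_d\ge\eta r^d$ by (2.4). Hence (2.2) gives $\eta^2r^d\le C|Y|^{d/N}$. So $|Y|\ge c\eta^{2N}r^N$, which proves (i).

By (2.3), $\int|A_V\cap Y|_d\,d\mu_d\ge\eta|Y|$. The integrand is at most $Cr^d$ and is supported on a set of measure $Cr^{N-d}$. It is therefore at least $\theta r^d$ on a set of measure at least $\theta r^{N-d}$, where $\theta=c\eta^{2N+1}$. For these planes, apply Lemma 2.1 to $g_V-P_x$ and the set $A_V\cap Y$. □

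## 3. Selection of one smooth branch

In this section $d=N-1$, and we fix a table on hyperplanes with $\|g_V\|\le1$. Let $\eta,\gamma,E$ be as in Lemma 2.4, and put $\tau=\eta^2/3$.

We will sort the polynomials $P_x$ into clusters at every scale. Different clusters have to share the hyperplanes through a point, so their weights $w$ add up to little more than $1$. This allows us to choose among them while keeping each point $x$ with probability about $w(x)$.

Call a quantity *moderate* if it is at most $\eta^{-C}$. We use three parameters $M$, $T$ and $b\in\mathbb N$, chosen in this order. Each has to exceed finitely many expressions that are bounded by powers of $1/\eta$ and of the preceding parameters. So all three can be taken moderate.

Let $\mathcal D_n$, $n\ge0$, be the standard grid of half-open cubes of side $r_n=b^{-n}$. The *children* of $Q\in\mathcal D_n$ are its subcubes in $\mathcal D_{n+1}$, and $3Q$ is the concentric closed cube of triple side. For $P\in\mathcal P$ and $Q\in\mathcal D_n$ put $\|P\|_Q=r_n^{-s}\sup_Q|P|$. For a child $Q'$ of $Q$ we have $\|P\|_Q\le Cb^{-\alpha}\|P\|_{Q'}$. Thus, for large $b$,
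$$\|P\|_Q\le\|P\|_{Q'}\le b^s\|P\|_Q. \tag{3.1}$$
Since $|f|\le1$ on $\{w>0\}$, we have $|P_x|\le2$ on $Y(x,1)$. By Lemma 1.1, for large $T$,
$$\|P_x\|_Q\le C\gamma^{-k}\le T/2\qquad(x\in E,\ Q\in\mathcal D_0,\ Q\cap B\neq\emptyset). \tag{3.2}$$

**Lemma 3.1.** *For each $Q\in\mathcal D_n$ there are at most $M$ points of $E\cap Q$, called centres, such that every $x\in E\cap Q$ satisfies $\|P_x-P_{x'}\|_Q\le M$ for some centre $x'$.*

*Proof.* Put $r=r_n$. The sets $Y(x,r)$, $x\in E\cap Q$, lie in $3Q$. On $Y(x,r)\cap Y(x',r)$ we have $|P_x-P_{x'}|\le2r^s$. If $\|P_x-P_{x'}\|_Q>M$, this intersection has measure at most $CM^{-\kappa}r^N$ by (1.5).

Let $m=\lceil2\cdot3^N/\gamma\rceil$. If there were $m$ points with all mutual distances greater than $M$ in this sense, the union of their sets $Y(x,r)$ would have measure at least $(2\cdot3^N-Cm^2M^{-\kappa})r^N$. This exceeds $|3Q|$ for large $M\ge m$. So a maximal separated set of points has the required properties. □

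The *clusters* of $Q$ are the classes of the equivalence relation on $E\cap Q$ generated by $\|P_x-P_y\|_Q\le T$. Take $T\ge2M$ and put $\Delta=2MT$. Each cluster is a union of some of the sets $\{x\in E\cap Q:\|P_x-P_{x'}\|_Q\le M\}$, where $x'$ is a centre. Hence there are at most $M$ clusters, they are Borel, and
$$\|P_x-P_y\|_Q\le\Delta\ \text{ within a cluster},\qquad\|P_x-P_y\|_Q>T\ \text{ between clusters}. \tag{3.3}$$
By (3.1), each cluster of a child of $Q$ lies in a cluster of $Q$. By (3.2), a cube of $\mathcal D_0$ has at most one cluster.

For a Borel set $S\subset E$ define
$$\mathcal V(S)=\{V\in\mathcal V:|A_V\cap S|_{N-1}>0\},\qquad h_S(z)=\sigma\{W:z+W\in\mathcal V(S)\}.$$
The function $h_S\le1$ increases with $S$. Moreover, $h_S\ge w$ almost everywhere on $S$, because the pairs $(x,V)\in A$ with $x\in S$ and $V\notin\mathcal V(S)$ form a null set.

**Lemma 3.2.** *If $S_1,\dots,S_q\subset S$ are distinct clusters of $Q$, then $\sum_jh_{S_j}\le h_S+\tau$ on $Q$.*

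*Proof.* Let $r$ be the side of $Q$ and let $z\in Q$. Suppose that a hyperplane $V\ni z$ belongs to $\mathcal V(S_i)\cap\mathcal V(S_j)$ with $i\ne j$. By (2.4) and Lemma 3.1, there are centres $x'\in S_i$ and $y'\in S_j$ such that $V\cap B(z,r)$ is contained in
$$Z=\{y\in B(z,r):|P_{x'}(y)-P_{y'}(y)|\le CMr^s\}.$$
By (3.3) and (1.5), $|Z|\le C(M/T)^\kappa r^N$. By (2.2), the hyperplanes through $z$ with $V\cap B(z,r)\subset Z$ have $\sigma$-measure at most $C(M/T)^{\kappa/2}$.

There are at most $M^2$ pairs of centres, and $q\le M$. Thus $\sum_jh_{S_j}(z)-h_S(z)\le CM^3(M/T)^{\kappa/2}$, which is at most $\tau$ for large $T$. □

Call $Q\in\mathcal D_n$ *active* if there are $x\in E\cap Q$ and $y\in E\cap3Q$ with
$$T<\|P_x-P_y\|_Q\le b^s\Delta .$$
The next bound does not depend on $b$. Its proof is the reason for working with hyperplanes: two of them almost always meet.

**Lemma 3.3.** *The active cubes of all generations satisfy $\sum|Q|\le C\gamma^{-2N-2}$.*

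*Proof.* Let $Q\in\mathcal D_n$ be active, with $x,y$ as above, and put $r=r_n$. The families $\mathcal V(x,r)$ and $\mathcal V(y,r)$ have measure at least $\gamma r$. The hyperplanes which meet $B(y,r)$ and make an angle less than $c\gamma$ with a given hyperplane have measure at most $\gamma r/2$. So the pairs $(V,V')\in\mathcal V(x,r)\times\mathcal V(y,r)$ with angle at least $c\gamma$ have measure at least $\gamma^2r^2/2$.

For these pairs, $V\cap V'$ meets $B(x,\rho/2)$, where $\rho=Cr/\gamma$ is taken so large that also $Q\subset B(x,\rho)$. Hence $|V\cap V'\cap B(x,\rho)|_{N-2}\ge cr^{N-2}$.

Consider the triples $(z,W,W')$ such that
$$z\in B(x,\rho),\qquad z+W\in\mathcal V(x,r),\qquad z+W'\in\mathcal V(y,r).$$
If $\nu,\nu'$ are unit normals of $W,W'$, the map $z\mapsto(\langle z,\nu\rangle,\langle z,\nu'\rangle)$ has Jacobian at most $1$. By the coarea formula, the $dz\,d\sigma\,d\sigma$-measure of these triples is at least
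$$\int_{\mathcal V(x,r)}\int_{\mathcal V(y,r)}|V\cap V'\cap B(x,\rho)|_{N-2}\,d\mu_{N-1}\,d\mu_{N-1}\ge c_0\gamma^2r^N .$$
For each of them, Lemma 2.4(ii) gives
$$\big|g_{z+W}(z)-g_{z+W'}(z)-(P_x-P_y)(z)\big|\le K_0r^s,\qquad K_0=C\gamma^{-1-s}.$$

By (1.5), the points of $B(x,\rho)$ where $|P_x-P_y|\le(K_0+1)r^s$ have measure at most $C((K_0+1)/T)^\kappa\rho^N$. For large $T$ this is at most $c_0\gamma^2r^N/2$. Also, $|P_x-P_y|\le C\gamma^{-k}b^s\Delta r^s$ on $B(x,\rho)$. So, for large $b$, there is a set of triples of measure at least $c_0\gamma^2|Q|/2$ on which $z\in B(x,\rho)$ and
$$r_n^s<|g_{z+W}(z)-g_{z+W'}(z)|\le b^{2s}r_n^s .$$

A given triple satisfies the last inequalities for at most two values of $n$. For each $n$, it is counted for at most $C\gamma^{-N}$ cubes. Finally, all the points $z$ lie in $B(0,C/\gamma)$. Summing over $Q$ proves the lemma. □

We now remove the following sets from $E$.

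(a) For each active $Q\in\mathcal D_n$, the points of $Q$ at distance at most $r_{n+2}$ from the boundary of a child of $Q$. Their measure is at most $C|Q|/b$.

(b) For each active $Q$, the points of $Q$ where $|h_S-\overline{h_S}|>\tau$ for some cluster $S$ of $Q$. Here the bar denotes averaging over each child of $Q$.

(c) All active cubes of generations $n>n_0$, where $n_0$ is so large that their total measure is at most $\eta$. No bound on $n_0$ will be needed.

(d) The null set of points $x$ with $h_S(x)<w(x)$ for some cluster $S\ni x$.

To estimate (b), let $\psi=\operatorname{sign}(h_S-\overline{h_S})$ on $Q$ and $\phi=(\psi-\overline\psi)1_Q$. By (1.2) and Lemma 2.2,
$$\int_Q|h_S-\overline{h_S}|=\int h_S\phi=\int_{\mathcal V(S)}\Big(\int_V\phi\Big)d\mu_{N-1}\le Cb^{-1/4}|Q|.$$
So (b) removes at most $CM\tau^{-1}b^{-1/4}|Q|$ from $Q$. By Lemma 3.3, for large $b$ the remaining set $E'$ satisfies $|E\setminus E'|\le2\eta$. Therefore
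$$\int_{E'}w\ge\int w-C\eta. \tag{3.4}$$
All the parameters are now fixed.

Say that $x,y\in E'$ *conflict* if, for some $n\ge0$, they lie in the same child of a cube $Q\in\mathcal D_n$ but in different clusters of $Q$.

**Lemma 3.4.** *If $F\subset E'$ contains no conflicting pair, then $f|_F$ extends to a function $G$ on $\mathbb R^N$ with $\|G\|\le C\Delta b^{3s}$.*

*Proof.* Let $x,y\in F$ be distinct, let $P=P_x-P_y$, and let $Q_n\in\mathcal D_n$ contain $x$. By (3.2), $\|P\|_{Q_0}\le\Delta$. We claim that $\|P\|_{Q_n}\le\Delta$ whenever $|x-y|\le r_{n+2}$.

At the first $n$ where this fails, (3.1) gives $\Delta<\|P\|_{Q_n}\le b^s\Delta$, so $Q_n$ is active. By (a), $y\in Q_{n+1}$. By (3.3), $x$ and $y$ lie in different clusters of $Q_n$. So they conflict, and the claim follows.

Take the largest $n\ge0$ with $|x-y|\le r_{n+2}$, or $n=0$ if there is none. Then $r_n\le b^3|x-y|$, and for $|\beta|\le k$,
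$$|\partial^\beta P(x)|\le C\Delta r_n^{s-|\beta|}\le C\Delta b^{3s}|x-y|^{s-|\beta|}.$$
Together with (3.2), this allows us to apply Lemma 1.3. □

The conflict graph is built from disjoint unions and complete joins. The last part of the next proof is the standard colouring of such graphs, cf. [16].

**Lemma 3.5.** *There is a Borel set $F\subset E'$ with no conflicting pair and with $|F|\ge(1-\eta)\int_{E'}w$.*

*Proof.* An *$n$-cell* is a nonempty set $X=E'\cap S\cap Q'$, where $S$ is a cluster of some $Q\in\mathcal D_n$ and $Q'$ is a child of $Q$. The *parts* of $X$ are its intersections with the children of $Q'$. The definitions and the nesting of clusters give the following facts.

1. Points in different $0$-cells do not conflict. Neither do points in different parts of one cell.
2. Each part of $X$ is a union of $(n+1)$-cells, which come from distinct clusters $S_j\subset S$ of $Q'$. Any two points in different ones of these cells conflict. If there are at least two such cells, then $Q'$ is active, by (3.1) and (3.3).

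By these facts and (c), there are no conflicts within an $n_0$-cell.

Call a nonempty finite set $K\subset E'$ a *clique* if its points conflict pairwise, and put $w(K)=\sum_{x\in K}w(x)$. We claim that every clique $K$ in an $n$-cell $E'\cap S\cap Q'$, $n\le n_0$, contains a point $x$ with
$$h_S(x)\ge w(K)-3\tau(\#K-1). \tag{3.5}$$
For $n=n_0$ the clique is a single point, and (d) gives (3.5).

We proceed by downward induction. The clique $K$ lies in one part of the cell. It splits into cliques $K_1,\dots,K_q$ lying in $(n+1)$-cells, which come from distinct clusters $S_1,\dots,S_q\subset S$ of $Q'$. Let $x_j\in K_j$ be given by the induction hypothesis.

If $q=1$, use $h_S\ge h_{S_1}$. If $q\ge2$, then $Q'$ is active and all the $x_j$ lie in one child of $Q'$. By (b), $h_{S_j}(x_1)\ge h_{S_j}(x_j)-2\tau$. Lemma 3.2 now gives
$$h_S(x_1)\ge\sum_jh_{S_j}(x_j)-2\tau(q-1)-\tau\ge w(K)-3\tau(\#K-q)-3\tau(q-1).$$
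This proves (3.5).

Every clique lies in a $0$-cell, and $\#K\le w(K)/\eta$. Hence (3.5) yields $w(K)\le1+\eta w(K)$. Writing $\omega(X)$ for the supremum of $w(K)$ over the cliques $K\subset X$, we obtain $\omega(E')\le(1-\eta)^{-1}$.

Next, for each $n$-cell $X$ with $n\le n_0$, we assign to its points half-open intervals $J(x)\subset[0,\omega(X)]$ of length $w(x)$, so that conflicting points receive disjoint intervals. In an $n_0$-cell take $J(x)=[0,w(x))$.

If a part of an $n$-cell $X$ consists of the $(n+1)$-cells $X_1,\dots,X_q$, then $\sum_j\omega(X_j)\le\omega(X)$ by fact 2. Translate the intervals assigned in $X_j$ by $\sum_{i<j}\omega(X_i)$. By fact 1, different parts can be treated independently, and so can different $0$-cells.

We end with a Borel assignment of intervals $J(x)\subset[0,(1-\eta)^{-1}]$ on $E'$. Each set $F_t=\{x\in E':t\in J(x)\}$ is free of conflicts, and $\int|F_t|\,dt=\int_{E'}w$. So one of the sets $F_t$ has the required measure. □

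**Proposition 3.1.** *Inequality (1.3) holds for all measurable $f\colon\Omega\to\mathbb R$ with $\Omega\subset B$, all $L>0$ and all $0<\varepsilon\le1/2$.*

*Proof.* Apply the preceding construction to $f/L$ and a table of maximizers for $a_1(f/L,V)$, with $\eta=c\varepsilon$. By (2.3), (3.4) and Lemmas 3.4 and 3.5,
$$\int a_L(f,V)\,d\mu_{N-1}(V)\le a_{L\varepsilon^{-C}}(f)+\varepsilon. \tag{3.6}$$
For $N=2$ this is the assertion.

Let $N>2$, and let $\mu_1^V$ be the measure on the lines of a hyperplane $V$. By invariance and the normalization (1.2), $\mu_1=\int\mu_1^V\,d\mu_{N-1}(V)$. The set $\Omega\cap V$ lies in a unit ball of $V$, so induction on $N$ gives
$$\int a_L(f,\lambda)\,d\mu_1^V\le a_{L\varepsilon^{-C}}(f,V)+\varepsilon.$$
Integrate over the hyperplanes meeting $B$, which have measure $2$. Then apply (3.6) at the level $L\varepsilon^{-C}$, and replace $\varepsilon$ by $\varepsilon/3$. □

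## 4. Agreement with one function on all lines

We can now prove the main theorem. Here $t_+=\max\{t,0\}$.

**Theorem 4.1.** *Let $\Omega\subset B$ and $f\colon\Omega\to\mathbb R$ be measurable, $L>0$ and $0<\varepsilon\le1/2$. Then there is a function $G$ on $\mathbb R^N$ with $\|G\|\le L\varepsilon^{-C}$, where $C=C(N,k,\alpha)$, such that*
$$\int\big(a_L(f,\lambda)-|\lambda\cap\{f=G\}|_1\big)_+\,d\mu_1(\lambda)\le\varepsilon.$$

*Proof.* We may assume that $L=1$ and, after shrinking $\Omega$, that $|f|\le1$. Let $\eta=c\varepsilon$, and let $\Lambda=3\eta^{-C}$ be the level given by Proposition 3.1 for the level $3$ and the error $\eta$.

Divide $[-1,1]^N$ into $b^N$ congruent cubes $R$. Choose $b$ moderate and so large that $b^{-1/4}\le\eta$ and that every function of norm at most $\Lambda$ has oscillation less than $2$ on each $R$. Let $G_R$ maximize $|R\cap\{f=G_R\}|$ among the functions of norm at most $\Lambda$, and denote the maximum by $m_R$. Put $u=m_R/|R\cap B|$ on each $R\cap B$ of positive measure, and $u=0$ elsewhere. Then $0\le u\le1$. We first show that
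$$\int\Big(a_1(f,\lambda)-\int_\lambda u\Big)_+d\mu_1\le2\eta. \tag{4.1}$$

Take a table of maximizers $g_\lambda$ on the set $\mathcal V$ of lines where the integrand is positive, up to a null set. Let $w$ be as in Definition 2.1, and put $h(x)=\sigma\{W:x+W\in\mathcal V\}$. The left side of (4.1) equals $\int w-\int uh$.

With $\operatorname{fr}$ denoting the fractional part, put
$$U_j=\{x\in\Omega:\operatorname{fr}(jx_1)\ge\tfrac12\},\qquad Z_j=\{x\in B:\operatorname{fr}(jx_1)<\tfrac12u(x)\}.$$
These sets are disjoint. As $j\to\infty$, their indicators converge weak\* in $L^\infty$ to $\frac121_\Omega$ and $\frac12u$. Define $f_j=f$ on $U_j$ and $f_j=3$ on $Z_j$.

Compare $f_j$ with $g_\lambda$ on the lines of $\mathcal V$, and with the constant $3$ on the other lines. Proposition 3.1 gives $\Phi_j$ with $\|\Phi_j\|\le\Lambda$ and
$$|\{f_j=\Phi_j\}|\ge\int_{U_j}w+\int_{Z_j}(1-h)-\eta .$$
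Pass to a subsequence converging locally uniformly to a function $\Phi$ with $\|\Phi\|\le\Lambda$. For each $t>0$ and large $j$,
$$\{f_j=\Phi_j\}\subset\big(U_j\cap\{|f-\Phi|\le t\}\big)\cup\big(Z_j\cap\{|\Phi-3|\le t\}\big).$$
Letting $j\to\infty$ and then $t\to0$, we obtain
$$|\{f=\Phi\}|+\int_{\{\Phi=3\}}u\ \ge\ \int w+\int u(1-h)-2\eta .$$
No cube $R$ meets both $\{f=\Phi\}$ and $\{\Phi=3\}$. So each $R$ contributes at most $m_R$ to the left side, which is therefore at most $\sum_Rm_R=\int u$. This proves (4.1).

Let $F=\bigcup_R(R\cap\{f=G_R\})$. The function $u-1_F$ has integral zero over each $R$. By Lemma 2.2 and (4.1),
$$\int\big(a_1(f,\lambda)-|\lambda\cap F|_1\big)_+d\mu_1\le C\eta .$$

Finally, choose smooth functions $\chi_R$ supported in the interior of $R$ and equal to $1$ on the concentric cube $(1-\eta)R$, with derivatives of order at most $k+1$ bounded by $C(b/\eta)^{k+1}$. The function $G=\sum_R\chi_RG_R$ has moderate norm, and $|F\setminus\{f=G\}|\le C\eta$. By (1.2), we may replace $F$ by $\{f=G\}$ in the last display. □

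**Theorem 4.2.** *Let $\Omega\subset B$ and $f\colon\Omega\to\mathbb R$ be measurable, $L>0$ and $0<\varepsilon\le1/2$. Then*
$$\frac1{N+1}\int\dot a_L(f,\lambda)^{N+1}d\mu_1(\lambda)\le\dot a_{L\varepsilon^{-C}}(f)+\varepsilon .$$
*In particular, if $\int\dot a_L(f,\lambda)\,d\mu_1\ge\delta$ with $0<\delta\le1/2$, then $f$ coincides on a set of measure at least $c\delta^{N+1}$ with a function $G$ on $\mathbb R^N$ such that $[G]\le L\delta^{-C}$.*

*Proof.* Assume that $L=1$ and put $\eta=c\varepsilon$. Take a table of maximizers $g_\lambda$ for $\dot a_1$. If its set $E$ from Lemma 2.4 is nonempty, choose $x\in E$, record the polynomial $P_x$, and remove the lines $\mathcal V(x,1)$. Repeat this with the remaining table.

Each step removes lines of measure at least $\gamma$. So the process stops after $m\le C/\gamma$ steps, and then $\int\dot a_1(f,\lambda)\,d\mu_1\le C\eta$ over the remaining lines. If $m=0$, the first assertion follows at once. Otherwise we have polynomials $p_1,\dots,p_m\in\mathcal P$ and classes of lines $\mathcal V_1,\dots,\mathcal V_m$ with
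$$|g_\lambda-p_j|\le K_1:=4^s/\gamma\quad\text{on }\lambda\cap B(0,2)\qquad(\lambda\in\mathcal V_j).$$
For $\lambda\in\mathcal V_j$, the set $\{f=g_\lambda\}$ lies in $\Omega_j=\{x\in\Omega:|f(x)-p_j(x)|\le K_1\}$.

Divide the indices into groups $I$ by the equivalence relation generated by $\sup_B|p_i-p_j|\le T$, and put $\Omega_I=\bigcup_{j\in I}\Omega_j$. If $i,j$ lie in different groups, then $|\Omega_i\cap\Omega_j|\le C(K_1/T)^\kappa$ by (1.5). So we can choose a moderate $T\ge K_1$ for which
$$\sum_I|\Omega_I|\le|B|+\eta. \tag{4.2}$$

Choose one polynomial $p_I$ from each group. For $j\in I$ and $\lambda\in\mathcal V_j$, the function $g_\lambda-p_I$ has seminorm at most $1$ and is bounded by $CmT$ on $\lambda\cap B(0,2)$. By Taylor's formula, its derivatives of order at most $k$ are also bounded by $CmT$ there. After multiplication by a fixed cutoff, it has norm at most $CmT$ and is unchanged on $\lambda\cap B$.

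Apply Theorem 4.1 to $(f-p_I)|_{\Omega_I}$ with the level $CmT$ and the error $\eta/m$. We obtain functions $G_I$ of moderate norm. The sets $F_I=\{x\in\Omega_I:f(x)=p_I(x)+G_I(x)\}$ then satisfy
$$\int\Big(\dot a_1(f,\lambda)-\max_I|\lambda\cap F_I|_1\Big)_+d\mu_1\le C\eta. \tag{4.3}$$

We now use the classical chord power computation, cf. [15]. For a bounded Borel set $F$, formulas (1.2) and (2.1) give
$$|F|^2=\frac{N|B|}2\int\!\!\int_{F\cap\lambda}\int_{F\cap\lambda}|x-y|^{N-1}dx\,dy\,d\mu_1\ge\frac{|B|}{N+1}\int|F\cap\lambda|_1^{N+1}d\mu_1. \tag{4.4}$$
For the inequality, note that the distribution function of $F\cap\lambda$ is $1$-Lipschitz and carries length on this set to length on an interval. Equality holds when $F$ is convex.

All the lengths in (4.3) are at most $2$. Hence (4.2)–(4.4) give
$$\frac1{N+1}\int\dot a_1(f,\lambda)^{N+1}d\mu_1\le\frac1{|B|}\sum_I|F_I|^2+C\eta\le\max_I|F_I|+C\eta .$$
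Since $[p_I+G_I]=[G_I]$ is moderate, the first assertion follows. The second follows from it by Hölder's inequality, with $\varepsilon$ a small multiple of $\delta^{N+1}$. □

**Remark 1.** Let $k=\alpha=1$. By the one-dimensional argument in [3], the competitors in $\dot a_L(f,\lambda)$ are exactly the functions satisfying (1.1) on $\lambda$. So mean agreement $\delta\le1/2$ with such functions forces a measurable $f$ to coincide, on a set of measure $c\delta^{N+1}$, with a function whose gradient is $L\delta^{-C}$-Lipschitz on $\mathbb R^N$.

**Remark 2.** The factor $1/(N+1)$ in Theorem 4.2 cannot be increased, as $f=0$ on $B$ and the equality in (4.4) show. The exponent $N+1$ cannot be lowered, whatever bound $\Lambda$ is allowed for the global seminorm.

To see this, let $q\in\mathbb N$, $m=q^{N-1}$ and $t=1/(4Nm)$. Let $v_1,\dots,v_m$ be the points of $q^{-1}\{0,\dots,q-1\}^{N-1}$, and write $x=(x_1,x')$. Tile the slab $(j-1)t\le x_1<jt$ according to which cube of a grid of side $t/q$ contains $x'-x_1v_j$. Each tile has volume $4Nt^{N+1}$. Let $\Omega$ be the part of $B$ covered by the $m$ slabs, and let $f$ be constant on each tile.

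Consider a line $x'=p+x_1v$ with $|p|\le1/4$ and $v\in[0,1]^{N-1}$, and choose $j$ with $|v-v_j|_\infty\le1/q$. The line crosses the $j$th slab inside $B$ and meets at most $2^{N-1}$ of its tiles. So $\dot a_1(f,\lambda)\ge ct$ on a fixed set of lines of positive measure.

Let $n$ be the number of tiles meeting $B$. Suppose that $[G]\le\Lambda$ and that $G=f$ on a subset of one tile of measure at least $t^{N+1}/n$. Then Lemma 2.1 bounds the oscillation of $G$ on $B$ in terms of $\Lambda$, $t$ and $n$. If the values of $f$ are chosen far enough apart, $G$ agrees with $f$ on no other tile. Thus $\dot a_\Lambda(f)\le4Nt^{N+1}$. In particular, Theorem 4.1 fails for seminorms.

**Remark 3.** For $\alpha=1$, a power loss in the norm in (1.3) and Theorem 4.1 is necessary. Let $\varphi$ be a periodic spline with $\|\varphi\|=1$ and $|\varphi^{(k+1)}|=1$ almost everywhere, and put $f(x)=\varphi(x_1/t)$ on $B$, where $0<t<1$. On the lines whose unit direction $e$ has $|e_1|\le t$, this function has norm at most $1$. So $\int a_1(f,\lambda)\,d\mu_1\ge ct$.

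If $G=f$ on a set of positive measure, then comparing derivatives at density points on a line parallel to the first axis gives $[G]\ge t^{-k-1}$. Taking $\varepsilon=ct/2$, we see that the exponent $C$ must be at least $k+1$. We have not determined its best value.
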